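\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sign}{\operatorname{sign}}

\title{The best convergence exponent for smooth, time-invariant, Lyapunov stable regulation of the nonholonomic integrator is one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy pumping-and-damping controller of Yi, Ortega and Zhang is a smooth, time-invariant state-feedback that makes the origin of the nonholonomic integrator Lyapunov stable and drives almost every state to it, at the rate $t^{-1/2}$. We prove that this exponent cannot be improved. Under every $C^\infty$, static, time-invariant feedback that makes the origin Lyapunov stable, each neighborhood of the origin contains a set of initial states of positive measure for which the state is not square integrable. No energy function, homogeneity or nondegeneracy is assumed. The bound extends to all driftless systems with three states and two inputs whose first bracket supplies the missing direction. The unicycle shows that stability is essential: without it, an analytic feedback attains the rate $t^{-1}$ almost globally. For chained systems of order at least four, we also show that the state partition of Yi, Ortega and Zhang lets only a vanishing fraction of the small initial states converge to zero, whatever the interconnection and damping matrices.
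\end{abstract}

\section{Introduction}

By Brockett's theorem \cite{BRO}, no smooth, time-invariant feedback makes the origin of the nonholonomic integrator
\begin{equation}\label{sys}
\dot x=u,\qquad \dot y=v,\qquad \dot z=yu
\end{equation}
asymptotically stable. Smooth time-periodic feedback does \cite{COR,POM}, but convergence is slow, and algebraic rates were computed for particular laws in \cite{MCL93}. Exponential rates have been obtained by giving up smoothness \cite{AST,MCL97}.

Another option is to keep smoothness, time-invariance and Lyapunov stability, and to give up convergence from a set of measure zero. Rifford \cite{RIF} proved that smooth, almost globally stabilizing feedbacks exist for globally asymptotically controllable driftless systems. Yi, Ortega and Zhang \cite{YOZ} used energy pumping-and-damping (EPD) to obtain, for \eqref{sys}, the explicit polynomial law
\begin{equation}\label{epd}
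u=-yz,\qquad v=xz-\tfrac12(x^2+y^2)y .
\end{equation}
They put forward transient performance as its main advantage, and supported this with simulations. A short computation, given below, shows that almost all its trajectories are $O(t^{-1/2})$. This raises the following question.
\begin{itemize}
\item Is there a smooth, time-invariant feedback for \eqref{sys} that keeps the origin Lyapunov stable and makes almost every nearby trajectory $O(t^{-\alpha})$ with $\alpha>1/2$?
\end{itemize}
We prove that there is none. One cannot even make almost every nearby trajectory square integrable. Hence \eqref{epd} has the best exponent among all such feedbacks, whether or not they are passivity-based.

We know of no earlier bound of this strength. The refinements of Brockett's condition in \cite{CHR,GUP,KVA} concern asymptotic or exponential stability, which is given up here from the start. Counting orders of vanishing suggests only the limit $t^{-1}$, the rate produced by quadratic terms, and Section~\ref{sec5} shows that this rate is attained on the unicycle when stability is not required.

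The exponent $1/2$ comes from a conflict between speed and stability. Once the linear terms in $x$ and $y$ have been excluded, the leading part of the closed loop is reversed by a half-turn about the $z$-axis. Each fast motion of this part towards the origin therefore has a mirror image moving away from it. This is not yet a proof, because the leading part has non-isolated equilibria, near which the higher-order terms govern the motion. Most of the work goes into these degenerate situations. Our tools are classical: asymptotic solutions of quasi-homogeneous systems \cite{KOZ}, center manifolds \cite{CLW,VAN}, and Liouville's formula, whose relevance to almost global convergence is known from \cite{RAN}.

Section~\ref{sec2} formulates the problem and collects the obstructions that we use. The lower bound is proved in Section~\ref{sec3}. Section~\ref{sec4} treats the EPD design for chained systems, Section~\ref{sec5} gives the unicycle example, and Section~\ref{sec6} concludes. One lemma is proved in the Appendix.

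\medskip\noindent\textbf{Notation.} Smooth means $C^\infty$, and feedbacks are static. We write $X=(x,y,z)$, $\xi=(x,y)$ and
\[
\omega:=|X|^2,\qquad \rho:=x^2+y^2+|z| ,
\]
so that $\omega\le\rho$ in the unit ball. Letter subscripts such as $u_y$ denote derivatives, and $C$ is a positive constant that may change from line to line. Differential inequalities for Lipschitz functions are meant for almost all times.

\section{Obstructions to Regulation with Finite Cost}\label{sec2}

Let $u,v$ be smooth functions of $X$ near the origin, and let $f=(u,v,yu)$ be the closed-loop vector field. Define the cost
\[
\cost(X(0)):=\int_0^\infty|X(t)|^2\,dt .
\]
We will show that the following two properties are incompatible.
\begin{enumerate}
\item[\bf A1.] The origin is a Lyapunov stable equilibrium of $f$.
\item[\bf A2.] $\cost$ is finite almost everywhere in some neighborhood of the origin.
\end{enumerate}
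Under {\bf A1} it suffices to consider solutions that stay in a fixed ball about the origin, which we take as small as needed. We call such a solution \emph{cheap} if it is nonzero and has finite cost. By Barbalat's lemma, cheap solutions tend to the origin.

At an equilibrium, the eigenvalues of $Df$ are zero and the two eigenvalues of
\[
K(X):=\begin{bmatrix}u_x+yu_z&u_y\\ v_x+yv_z&v_y\end{bmatrix}.
\]

\begin{proposition}\label{pro1}
Assume {\bf A1}. Then {\bf A2} fails under each of the following conditions.
\begin{enumerate}
\item[\bf C1.] There is a continuous, positive definite function $\Phi$, locally Lipschitz away from the origin, such that $\dot\Phi\ge-\psi\Phi$, where $\psi\ge0$ is integrable along every cheap solution.
\item[\bf C2.] The function $|\dv f|$ is integrable along every cheap solution.
\item[\bf C3.] Arbitrarily near the origin there are nonzero equilibria at which $K$ is Hurwitz.
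\end{enumerate}
\end{proposition}

\begin{proof}
Under {\bf C1}, $\log\Phi$ would be bounded below along a cheap solution, so there is no cheap solution.

Suppose that {\bf C2} and {\bf A2} hold, and let $\varphi_t$ be the flow. For some $M$, the initial states of cheap solutions with $\int_0^\infty|\dv f|\,dt\le M$ form a set of positive measure. By Egorov's theorem, it has a subset $E$ of positive measure on which $\varphi_i\to0$ uniformly as the integer $i\to\infty$. This contradicts Liouville's formula, which gives $\operatorname{vol}\varphi_i(E)\ge e^{-M}\operatorname{vol}E$.

At an equilibrium as in {\bf C3}, the map $(u,v)$ has rank two. The nearby equilibria thus form a curve, which is an attracting center manifold. The equilibrium is therefore Lyapunov stable, and no solution starting near it tends to the origin.
\end{proof}

Given positive integers $p,q$, assign to $x,y,z$ the \emph{weights} $(p,q,p+q)$, and put $\Lambda:=\operatorname{diag}(p,q,p+q)$. The next lemma is a case of a known instability criterion \cite{KOZ}. We include its short proof.

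\begin{lemma}\label{lemray}
Let $k\ge1$ be an integer. Suppose that all Taylor monomials of $u$ have weight at least $p+k$, and those of $v$ at least $q+k$. Let $u_*,v_*$ collect the monomials of exactly these weights, and let $f_*=(u_*,v_*,yu_*)$. If $f_*(X_*)=\lambda\Lambda X_*$ for some $X_*\ne0$ and $\lambda>0$, then {\bf A1} fails. For odd $k$ it suffices that $\lambda\neq0$.
\end{lemma}

\begin{proof}
Let $\delta_s=\operatorname{diag}(s^p,s^q,s^{p+q})$. For odd $k$, replacing $X_*$ by $\delta_{-1}X_*$ changes the sign of $\lambda$, so assume $\lambda>0$. Substituting $X=\delta_sW$, with $\dot s=\lambda s^{k+1}$ and $d\tau=s^kdt$, gives
\[
s_\tau=\lambda s,\qquad W_\tau=f_*(W)-\lambda\Lambda W+sR(s,W),
\]
with $R$ smooth. The point $(0,X_*)$ is an equilibrium, and its unstable subspace is not contained in $\{s=0\}$. Its unstable manifold thus contains a solution with $s>0$. This yields a nonzero solution $X(t)$ that tends to the origin in backward time.
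\end{proof}

The following lemma takes the place of {\bf C1} in two degenerate cases.

\begin{lemma}\label{lemexc}
Along a cheap solution, let $A,B\ge0$ be locally Lipschitz functions of time such that $N:=\max(A,B)$ is positive and tends to zero, and $|\dot A|\le C\omega N$. Suppose that, from some time on, on each interval where $B>A$ one of the inequalities
\[
\dot B\ge-C\omega B,\qquad \dot B\le C\omega B
\]
holds throughout. Then $B>A$ for all large $t$.
\end{lemma}

\begin{proof}
Otherwise there are arbitrarily late times $t_0$ with $B(t_0)\le A(t_0)$. Take one with $C\int_{t_0}^\infty\omega\le1/4$. Let $(t_1,t_2)$ be a component of $\{t>t_0:B>A\}$, so that $A(t_1)=B(t_1)$, and put $\sigma(t)=C\int_{t_1}^t\omega$.

If the first inequality holds on this interval, then $N(t)\ge N(t_1)e^{-\sigma(t)}$ there. If the second holds, then $N=B\le2N(t_1)$, and hence
\[
N(t)\ge A(t)\ge N(t_1)(1-2\sigma(t))\ge N(t_1)e^{-4\sigma(t)} .
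\]
Outside these intervals $N=A$, and $\frac{d}{dt}\log N\ge-C\omega$. Since $\log N$ is locally absolutely continuous, adding the contributions gives $N(t)\ge N(t_0)/e$ for all $t\ge t_0$, a contradiction.
\end{proof}

\section{Nonholonomic Integrator}\label{sec3}

Our main result is claim {\bf P1} below.

\begin{proposition}\label{pro2}
Consider the system \eqref{sys}.
\begin{enumerate}
\item[\bf P1.] For every smooth, time-invariant feedback that makes the origin Lyapunov stable, each neighborhood of the origin contains a set of initial states of positive Lebesgue measure for which
\[
\int_0^\infty|X(t)|^2\,dt=\infty .
\]
In particular, these trajectories are not $O(t^{-\alpha})$ for any $\alpha>1/2$.
\item[\bf P2.] The feedback \eqref{epd} makes the origin Lyapunov stable, and gives $|X(t)|=O(t^{-1/2})$ for every initial state with $(x^2+y^2)z\ne0$.
\end{enumerate}
\end{proposition}

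The proof needs three more lemmas. Since $\frac{d}{dt}(z-xy/2)=(yu-xv)/2$, the system \eqref{sys} is preserved, for each invertible $2\times2$ matrix $T$, by
\begin{equation}\label{change}
\xi\mapsto T\xi,\qquad z-\tfrac12xy\mapsto(\det T)\big(z-\tfrac12xy\big),\qquad (u,v)\mapsto T(u,v).
\end{equation}
These changes of coordinates preserve {\bf A1} and {\bf A2}. They also preserve $\dv f$, because their Jacobian determinant is constant.

\begin{lemma}\label{lemnf}
Assume {\bf A1} and {\bf A2}. After a change \eqref{change}, the feedback is $(u_0,v_0)$ plus a remainder whose monomials have weight at least three for the weights $(1,1,2)$. In particular, the remainder is $O(|X|\rho)$. The pair $(u_0,v_0)$ has one of the following forms.
\begin{enumerate}
\item[\bf N1.] $u_0=0$, \ $v_0=cxy+dx^2+\mu z$.
\item[\bf N2.] $u_0=x(\lambda x-y)$, \ $v_0=x(x+\lambda y)$.
\item[\bf N3.] $u_0=a_1xy+a_2y^2+b_1z$, \ $v_0=-xy+cy^2+\mu z$, where either $a_1\mu+b_1\ne0$, or $a_1=b_1=0$ and $a_2\mu\ne0$.
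\item[\bf N4.] $u_0=a_1xy+a_2y^2$, \ $v_0=cy^2+\mu z$, where $\mu\ne0$, and either $a_1+2c=0$ or the matrix $\begin{bmatrix}a_1&a_2\\ \mu/2&c\end{bmatrix}$ has no real eigenvalue.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $K(0)=0$.} The change \eqref{change} conjugates $K(0)$ by $T$. If $K(0)$ is not a multiple of the identity, we may therefore assume $u_y(0)\ne0$. Then $u=\kappa(X)\,(y-h(x,z))$, with $\kappa,h$ smooth and $\kappa(0)\ne0$. Let $Z(x,z)$ solve $Z_x+hZ_z=0$ with $Z(0,z)=z$. Near the origin $Z_z>0$, and
\[
\dot Z=(Z_x+yZ_z)u=\kappa Z_z\,(y-h)^2 .
\]
Small solutions starting in the open set $\{\kappa Z>0\}$ thus never approach the origin, contrary to {\bf A2}.

Hence $K(0)$ is a multiple of the identity. A positive multiple contradicts {\bf A1}. For a negative multiple, the equilibria form a curve through the origin, and {\bf C3} holds. So $K(0)=0$.

\emph{Step 2: the terms of weight two.} By Step 1, the feedback starts with
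\[
(u_0,v_0)=P(\xi)+b\,\big(z-\tfrac12xy\big),
\]
where $P$ is a homogeneous quadratic map and $b=(b_1,b_2)\in\R^2$. Lemma~\ref{lemray}, with $p=q=k=1$ and $X_*=(x,y,xy/2)$, shows that
\begin{equation}\label{noray}
P(\xi)=\lambda\xi,\quad \xi\ne0\qquad\Longrightarrow\qquad\lambda=0 .
\end{equation}
The cubic form $\det(\xi,P(\xi))$ vanishes at some $\xi_0\ne0$, and then $P(\xi_0)=0$ by \eqref{noray}.

Write $\dv f=D(\xi)+O(\rho)$, with $D$ linear. Among the nonzero zeros of $P$, choose $\xi_0$ with $D(\xi_0)\ne0$ if this is possible. Moving $\xi_0$ to $(1,0)$ gives
\[
u_0=a_1xy+a_2y^2+b_1z,\qquad v_0=c_1xy+c_2y^2+b_2z,\qquad c_1=D(\xi_0).
\]
If $c_1\ne0$, rescaling $x$ makes $c_1=-1$. Note also that whenever $u_0=0$ in some coordinates, \eqref{noray} at $\xi=(0,1)$ removes the term $y^2$ from $v_0$, and we have {\bf N1}.

\emph{Step 3: four cases.}

(i) Let $b_2=c_1=0$. Exchanging $x$ and $y$ by \eqref{change} gives $u_0=ax^2$ and $v_0=cxy+dx^2+\mu z$. For the weights $(4,3,7)$ and $k=4$ we have $f_*=(ax^2,\,cxy+\mu z,\,ax^2y)$. If $a\ne0$, Lemma~\ref{lemray} applies with $X_*=(a,0,0)$ and $\lambda=a^2/4$. Hence $a=0$, which is {\bf N1}.

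(ii) If $b_2=0$ and $b_1c_1\ne0$, we have {\bf N3} with $\mu=0$.

(iii) Let $b=0$ and $c_1\ne0$. Then $P(\xi)=yL\xi$ for a matrix $L$ of which $(1,0)$ is not an eigenvector. By \eqref{noray}, $L$ has no nonzero real eigenvalue. If $L$ is singular, then $P$ takes its values in a line, and we can arrange $u_0=0$. Otherwise $L$ has no real eigenvalue. Putting it in real canonical form, and then rotating and scaling $\xi$, gives {\bf N2}.

(iv) Let $\mu:=b_2\ne0$. Adding a multiple of $y$ to $x$ fixes $\xi_0$ and makes $b_1=0$. If $u_0=0$ we have {\bf N1}. If $u_0\ne0$ and $c_1\ne0$ we have {\bf N3}.

If $c_1=0$, put $c=c_2$. Then $D=(a_1+2c)y$ and $P(\xi)=yL\xi$, with $L$ the matrix in {\bf N4}. A real eigenvector of $L$ has $y\ne0$, because $\mu\ne0$, and it is a zero of $P$ by \eqref{noray}. By the choice of $\xi_0$, the form $D$ vanishes at every zero of $P$. So a real eigenvector forces $a_1+2c=0$, and we have {\bf N4}.
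\end{proof}

\begin{lemma}\label{lemrho}
If $K(0)=0$ and $\mu:=v_z(0)\ne0$, then $\rho$ is integrable along every cheap solution.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, with $\chi(s)=\sign s$ for $|s|\ge1/2$. The function $V=\mu y\,\chi(z/|\xi|^2)$ is bounded near the origin and extends smoothly to all $X\ne0$. Where $|z|\ge|\xi|^2$, we have $\dot V=\mu v\sign z=\mu^2|z|+O(\omega)$. Where $|z|\le|\xi|^2$, we have $u,v=O(|\xi|^2)$, $\nabla_\xi V=O(1)$ and $V_z=O(1/|\xi|)$, so $\dot V=O(\omega)$. In both regions $\mu^2|z|\le\dot V+C\omega$, and we integrate.
\end{proof}

The last lemma rests on a center manifold reduction, and is proved in Appendix~\ref{appa}.

\begin{lemma}\label{lemcm}
Properties {\bf A1} and {\bf A2} cannot both hold for a feedback of the form {\bf N3}. Nor can they for a feedback of the form {\bf N1} with $c=-1$, $\mu=5/3$ and $u_{yyy}(0)\ne0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{pro2}]
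To prove {\bf P1}, assume {\bf A1} and {\bf A2}. We exclude each form in Lemma~\ref{lemnf}. The form {\bf N3} is excluded by Lemma~\ref{lemcm}.

\medskip\noindent\emph{Form {\bf N1} with $c=0$.}
Here $\dv f=O(\rho)$, so {\bf C2} holds provided that $\rho$ is integrable along cheap solutions. For $\mu\ne0$ this is Lemma~\ref{lemrho}. For $\mu=0$, take $A=x^2+|z|$ and $B=y^2$. Then $N=\max(A,B)$ is comparable to $\rho$, and
\[
\dot A=O(\omega N),\qquad \dot B=2d\,x^2y+O(\omega N).
\]
On an interval where $B>A$, the sign of $y$ is constant. Lemma~\ref{lemexc} therefore gives $|z|<y^2$ for large $t$, and $\rho$ is again integrable.

\medskip\noindent\emph{Form {\bf N1} with $c\ne0$.}
Rescale $x$ so that $c=-1$, and let $\beta$ be the coefficient of $y^3$ in $u$. There are three subcases.

(a) Let $\beta\ne0$. For the weights $(3,2,5)$ and $k=3$ we have $f_*=(\beta y^3,\,-xy+\mu z,\,\beta y^4)$. If $\mu\ne5/3$, Lemma~\ref{lemray} applies with
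\[
\lambda=\frac{3\mu-5}{10},\qquad x_*=1,\qquad y_*=\Big(\frac{3\lambda}{\beta}\Big)^{1/3},\qquad z_*=\frac35\,y_* .
\]
If $\mu=5/3$, Lemma~\ref{lemcm} applies.

(b) Let $\beta=0$ and $\mu\ne0$. With $a$ the coefficient of $yz$ in $u$, put
\[
w=x-\frac{a}{2\mu}y^2,\qquad \Phi=\max\big(|w|,\ y^2,\ |z|^{2/3}\big).
\]
Since $|x|+y^2+|z|\le C\Phi$, we have $u=ayz+O(\rho\Phi)$ and $yv=\mu yz+O(\rho\Phi)$. Hence $\dot w=O(\rho\Phi)$. Where $\Phi=y^2$, we have $v=O(|y|^3)$, so $\frac{d}{dt}y^2=O(\rho\Phi)$. Where $\Phi=|z|^{2/3}$, we have $|y|\Phi\le|z|$, so $\dot z=yu=O(\rho|z|)$. Thus $|\dot\Phi|\le C\rho\Phi$, and {\bf C1} holds by Lemma~\ref{lemrho}.

(c) Let $\beta=\mu=0$. With $a$ now the coefficient of $xy^2$ in $u$, put
\[
A=x^2+\big|z+\tfrac a3y^3\big|,\qquad B=|y|^3 .
\]
Then $N=\max(A,B)$ is comparable to $x^2+|z|+|y|^3$, and
\[
u=axy^2+O(|X|N),\qquad v=-xy+O(N).
\]
The terms in $xy^3$ cancel in the derivative of $z+ay^3/3$, so $\dot A=O(\omega N)$. Where $B>A$, the norm $|X|$ is comparable to $|y|$, and
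\begin{equation}\label{inB}
\dot x=O\big(y^2(|x|+y^2)\big),\qquad \dot y=-xy+O(|y|^3).
\end{equation}
In this region, with $\vartheta=x/y^2$,
\[
\dot\vartheta=y^2\big(2\vartheta^2+O(1+|\vartheta|)\big),\qquad \dot B=y^2\big(-3\vartheta+O(1)\big)B .
\]
Thus $|\dot\vartheta|\le C\omega$ while $|\vartheta|\le1$. At late times on a cheap solution, $\vartheta$ therefore cannot cross the whole of $[-1,1]$ during an interval where $B>A$. On such an interval, either $\vartheta\le1$ throughout or $\vartheta\ge-1$ throughout. These give the two alternatives of Lemma~\ref{lemexc}, so eventually $B>A$.

From then on, \eqref{inB} gives $\frac{d}{dt}\log\max(|x|,y^2)=O(\omega)$, and the solution cannot tend to zero. Hence there is no cheap solution.

\medskip\noindent\emph{Form {\bf N2}.}
Let $r=|\xi|$ and $M=1+3|\lambda|$, and define
\[
V=r^2\exp\Big(M\Big(\frac\pi2+\arcsin\frac yr\Big)\Big),
\]
with $V=0$ for $r=0$. Then $r^2\le V\le Cr^2$, and $V$ is Lipschitz with local constant $O(r)$. Along the planar field $(u_0,v_0)$, the polar angle has derivative $x$ and $\dot r=\lambda xr$. The derivative of $V$ along this field is therefore $(M|x|+2\lambda x)V$. This also holds on $\{x=0\}$, where the field vanishes. Including the remainder,
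\[
\dot V\ge(1+|\lambda|)|x|r^2-C\omega\rho,\qquad |\dot z|\le(1+|\lambda|)|x|r^2+C\omega\rho .
\]
The function $\Phi=V+|z|$ is comparable to $\rho$ and satisfies $\dot\Phi\ge-C\omega\Phi$. So {\bf C1} holds.

\medskip\noindent\emph{Form {\bf N4}.}
Here $\dv f=(a_1+2c)y+O(\rho)$. If $a_1+2c=0$, then {\bf C2} holds by Lemma~\ref{lemrho}. Assume $a_1+2c\ne0$. The matrix in {\bf N4} then has no real eigenvalue, and so $2a_1c-\mu a_2>0$. There are again three subcases.

(a) Let $a_1\ne0$. With $X=(s\eta,s,s^2\theta)$, the equations $u=v=0$ become
\[
a_1\eta+a_2+O(s)=0,\qquad c+\mu\theta+O(s)=0 .
\]
The implicit function theorem solves them for all small $s$. At these equilibria
\[
K=s\begin{bmatrix}a_1&a_2\\ \mu&2c\end{bmatrix}+O(s^2).
\]
The constant matrix has positive determinant and nonzero trace. So $K$ is Hurwitz for small $s$ of one sign, and {\bf C3} holds.

In the other two subcases $a_1=0$. Writing $a=a_2$, we then have $c\ne0$ and $c^2+2a\mu<0$. Let $\beta$ and $d$ be the coefficients of $x^3$ in $u$ and $v$, respectively.

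(b) Let $\beta\ne0$, and define $\kappa$ by $\beta\kappa^3=-a$. With $X=(\kappa s^2,s^3\eta,s^6\theta)$, the equations $u=v=0$ become
\[
a(\eta^2-1)+O(s)=0,\qquad c\eta^2+\mu\theta+d\kappa^3+O(s)=0 .
\]
The implicit function theorem gives solutions with $\eta=1+O(s)$, at which
\[
K=s^3\begin{bmatrix}0&2a\\ \mu&2c\end{bmatrix}+O(s^4).
\]
Since $a\mu<0$ and $c\ne0$, condition {\bf C3} holds as before.

(c) Let $\beta=0$, and put $w=z+(d/\mu)x^3$. Consider first the planar system
\begin{equation}\label{planar}
\dot y=cy^2+\mu w,\qquad \dot w=ay^3,
\end{equation}
which is homogeneous for the weights $(1,2)$. Along it,
\[
y\dot w-2w\dot y=ay^4-2cy^2w-2\mu w^2 .
\]
This expression is definite, because $c^2+2a\mu<0$, so all nonzero orbits wind around the origin. The reflection $y\mapsto-y$ reverses \eqref{planar}, so these orbits are closed.

Let $I(y,w)$ be the square root of the value of $w$ at which the orbit through $(y,w)$ meets the positive $w$-axis, and let $I(0,0)=0$. Then $I$ is a first integral of \eqref{planar}, smooth and positive away from zero, and homogeneous of weight one. In particular, $I_y=O(1)$ and $I_w=O(1/I)$.

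Put $\Phi=\max(I,x^2)$, which is comparable to $|y|+|w|^{1/2}+x^2$. In the variables $(x,y,w)$, the functions $u-ay^2$ and $v-cy^2-\mu w$ contain only monomials of weight at least three, and neither contains $x^3$. They are therefore $O(\rho\Phi)$. Along the closed loop this gives
\[
\dot y=cy^2+\mu w+O(\rho\Phi),\qquad \dot w=\big(y+3(d/\mu)x^2\big)u=ay^3+O(\rho\Phi^2).
\]
Hence $\dot I=O(\rho\Phi)$ where $\Phi=I$. Where $\Phi=x^2$, we have $y^2\le Cx^4$, so $u=O(\rho\Phi)$ and $\frac{d}{dt}x^2=O(\rho\Phi)$. By Lemma~\ref{lemrho}, {\bf C1} holds.

All four forms are excluded, which proves {\bf P1}.

\medskip
To prove {\bf P2}, let $H=(x^2+y^2)/2$. As observed in \cite{YOZ}, the law \eqref{epd} gives $\dot H=-y^2H$ and $\dot z=-y^2z$, so the origin is Lyapunov stable. For the stated initial conditions, $z=\kappa H$ with a constant $\kappa\ne0$. In the time $d\sigma=H\,dt$,
\[
x_\sigma=-\kappa y,\qquad y_\sigma=\kappa x-y .
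\]
This linear system is Hurwitz. There are thus $M,a>0$ such that $H(\sigma)\le Me^{-a(\sigma-\sigma')}H(\sigma')$ for $\sigma'\le\sigma$. Consequently,
\[
t=\int_0^\sigma\frac{d\sigma'}{H(\sigma')}\le\frac{M}{aH(\sigma)},
\]
and $|X|^2=2H+\kappa^2H^2=O(1/t)$.
\end{proof}

\begin{remark}\label{remdar}
Claim {\bf P1} holds for every smooth system $\dot X=S_1(X)u_1+S_2(X)u_2$ with three states such that $S_1$, $S_2$ and $[S_1,S_2]$ are independent at the target. Indeed, Darboux's theorem \cite{GEI} gives local coordinates, centered at the target, in which $S_1$ and $S_2$ span $\ker(dz-y\,dx)$. Every smooth closed loop then has the form $(u,v,yu)$. The proof above is local, and a local diffeomorphism preserves {\bf A1} and {\bf A2}.
\end{remark}

\begin{remark}
There is a much shorter argument for designs that, like those of \cite{YOZ}, have a smooth nonincreasing energy $H$ with a nondegenerate minimum $H(0)=0$. If almost all small solutions converge to zero, Step 1 of Lemma~\ref{lemnf} shows that $Df(0)$ is nilpotent. The linearized flow is bounded, so $Df(0)=0$ and $\dot H=O(|X|^3)$. A nonpositive cubic form vanishes, so $\dot H\ge-CH^2$. Along each small nonzero solution, $t|X(t)|^2$ is then bounded away from zero for large $t$. Lyapunov stability alone provides no such energy, and {\bf P1} shows that doing without one does not improve the exponent.
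\end{remark}

\section{Nonholonomic Systems in Chained Form}\label{sec4}

Consider now, for $n\ge4$,
\begin{equation}\label{chain}
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_i=x_{i-1}u_1\quad(3\le i\le n).
\end{equation}
To regulate the state to zero, \cite{YOZ} splits it into $x_3$ and $x_\ell=(x_1,x_2,x_4,\dots,x_n)$. The assigned structure is block-diagonal, so that two energies $H_0(x_3)$ and $H_\ell(x_\ell)$ are dissipated separately. That paper leaves open whether other interconnection and damping matrices can prevent convergence to undesired points. For this partition and this objective they cannot, for an elementary reason.

\begin{proposition}\label{pro3}
Let $H_0(x_3)$ and $H_\ell(x_\ell)$ be smooth, each with a nondegenerate minimum at zero. Suppose that both are nonincreasing along the solutions of \eqref{chain} under a smooth feedback. Then, as $\varepsilon\to0$, the initial states whose solutions tend to zero occupy a fraction $O(\varepsilon^{(n-2)(n-3)/2})$ of the ball of radius $\varepsilon$ about the origin.
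\end{proposition}

\begin{proof}
For a solution starting in a small ball of radius $\varepsilon$, the hypothesis on $H_\ell$ gives $|x_1(t)|\le C\varepsilon$. The hypothesis on $H_0$ implies that $x_3$ does not change sign and that $|x_3|$ is nonincreasing. Hence $\int_0^\infty|\dot x_3|\,dt\le\varepsilon$. For $1\le k\le n-3$, define
\[
w_k=\sum_{i=0}^k\frac{(-x_1)^i}{i!}\,x_{3+k-i},\qquad\text{so that}\qquad \dot w_k=\frac{(-x_1)^k}{k!}\,\dot x_3 .
\]
If the solution tends to zero, then $|w_k(0)|\le C\varepsilon^{k+1}$. The passage to the coordinates $(x_1,x_2,x_3,w_1,\dots,w_{n-3})$ preserves volume. The convergent initial states therefore have volume at most $C\varepsilon^n\prod_{k=1}^{n-3}\varepsilon^k$.
\end{proof}

\section{An Example: the Price of Stability}\label{sec5}

Consider the unicycle with position $(p_1,p_2)$ and heading $x\in\R/2\pi\mathbb Z$,
\[
\dot p_1=w\cos x,\qquad \dot p_2=w\sin x,\qquad \dot x=u .
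\]
The standard variables $y=p_1\cos x+p_2\sin x$, $z=p_1\sin x-p_2\cos x$ and $v=w-zu$ turn it into \eqref{sys}, with $x$ an angle. So {\bf P1} applies to it. Now take the analytic feedback
\[
u=-2(1-\cos x),\qquad v=6z-4y\sin x .
\]
We claim that the state is $O(1/t)$ whenever the initial heading is not zero.

For $x(0)\in(0,2\pi)$ we have $\frac{d}{dt}\cot(x/2)=2$, so $x(t)$ decreases to zero and $x(t)=O(1/t)$. The equations for $(y,z)$ are linear, so the solution exists for all $t\ge0$. As in the $\sigma$-process of \cite{AST}, put $\eta=y/x$ and $\theta=z/x^2$. In the time $\sigma=-\log x$,
\[
\frac{d}{d\sigma}\begin{bmatrix}\eta\\ \theta\end{bmatrix}
=\left(\begin{bmatrix}-3&6\\-1&2\end{bmatrix}+O(e^{-2\sigma})\right)\begin{bmatrix}\eta\\ \theta\end{bmatrix}.
\]
The constant matrix has eigenvalues $0$ and $-1$, and the perturbation is integrable. By Gronwall's inequality, $\eta$ and $\theta$ are bounded, which proves the claim.

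The cost is thus finite for almost every initial state. The target is unstable, because a small negative heading makes almost a full turn before it converges. Hence the stability hypothesis cannot be removed from the lower bound for the unicycle.

\section{Concluding remarks}\label{sec6}

Among the smooth, static, time-invariant feedbacks that make the origin of the nonholonomic integrator Lyapunov stable, the largest exponent $\alpha$ for which almost all nearby trajectories can be $O(t^{-\alpha})$ is $1/2$. The EPD controller of \cite{YOZ} attains it.

The lower bound concerns square integrability, so it does not exclude a logarithmic gain such as $(t\log t)^{-1/2}$. It provides a slow set of positive measure, and we do not know whether that set always has full measure near the origin. Finally, the proof uses the classification of planar quadratic maps. It does not determine the best exponent for dynamic feedback, or for general smooth feedback on chained systems with $n\ge4$.

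\appendix
\section{Proof of Lemma \ref{lemcm}}\label{appa}

We use the center manifold theorem with asymptotic phase \cite{CLW,VAN}, in the following form. Near an equilibrium of a smooth vector field with eigenvalues $-1,0,0$, there are a locally invariant $C^2$ surface $\mathcal M$, tangent to the generalized kernel, and a continuous retraction $\pi$ onto $\mathcal M$ with this property. If the solution through $\pi(W)$ stays in a sufficiently small neighborhood of the equilibrium for $\tau\ge0$, and $W$ is sufficiently close to $\pi(W)$, then the solutions through $W$ and $\pi(W)$ differ by $O(e^{-\tau/2})$.

Assume {\bf A1} and {\bf A2}.

\medskip\noindent\emph{Reduction.}
Take $(p,q)=(1,1)$ for {\bf N3} and $(p,q)=(3,2)$ for {\bf N1}. Put $m=(p+q)/p$ and
\[
x=s^p,\qquad y=s^q\eta,\qquad z=s^{p+q}\theta,\qquad d\tau=s^p\,dt .
\]
Both signs of $s$ are allowed, and $\tau$ runs backwards when $s<0$. The functions $g=u/s^{2p}$ and $v/s^{p+q}$ are smooth in $(s,\eta,\theta)$ and vanish at zero. The closed loop becomes
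\[
s_\tau=\frac{sg}{p},\qquad \eta_\tau=\frac{v}{s^{p+q}}-\frac qp\,\eta g,\qquad \theta_\tau=(\eta-m\theta)g .
\]
Since $v/s^{p+q}=-\eta+\mu\theta+O(\eta^2+|s|)$, the eigenvalues at zero are $-1,0,0$. The surface $\mathcal M$ is a graph $\eta=h(s,\theta)=\mu\theta+O(\theta^2+|s|)$. Put $G=g|_{\mathcal M}$ and $F=p(h-m\theta)$. On $\mathcal M$,
\begin{equation}\label{red}
s_\tau=sG/p,\qquad \theta_\tau=FG/p .
\end{equation}
The zeros of $G$ are equilibria, so $G$ keeps its sign along each solution. Where $sG\ne0$, the orbits satisfy
\begin{equation}\label{leaf}
s\,\frac{d\theta}{ds}=F(s,\theta).
\end{equation}
Write $F=F_0(\theta)+O(s)$ and $G=G_0(\theta)+O(s)$. Then
\[
F_0=\gamma\theta+O(\theta^2),\quad \gamma=p(\mu-m),\qquad G_0=\nu\theta^j+O(|\theta|^{j+1}),\quad \nu\ne0,
\]
with the following values:
\begin{itemize}
\item $j=1$ and $\nu=a_1\mu+b_1$, in the first alternative of {\bf N3};
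\item $j=2$ and $\nu=a_2\mu^2$, in the second alternative of {\bf N3};
\item $j=3$, $\nu=\mu^3u_{yyy}(0)/6$ and $\gamma=0$, for {\bf N1}.
\end{itemize}

For $j=2$ we will need that
\begin{equation}\label{signF}
\nu\,\theta F_0(\theta)<0\qquad\text{for small }\theta\ne0 .
\end{equation}
By \eqref{noray}, applied to $\xi=(x,1)$, the polynomial $(\mu/2-1)x^2+cx-a_2$ has no real root. So either $a_2(\mu-2)<0$, or $\mu=2$ and $c=0$. In the first case, \eqref{signF} follows from $\gamma=\mu-2$. In the second, invariance of $\mathcal M\cap\{s=0\}$ reads $a_2h_\theta h^2F_0=-F_0-a_2h^3$. Thus $F_0=-a_2h^3/(1+a_2h_\theta h^2)$, which again gives \eqref{signF}.

\medskip\noindent\emph{A consequence of {\bf A2}.}
For $s>0$ we have $\int x^2\,dt=\int s^p\,d\tau$. Divergence of this integral is unaffected by an error $O(e^{-\tau/2})$ in $s$. Using $\pi$, we see that the following statement yields open sets of initial states of infinite cost arbitrarily near $X=0$, and so contradicts {\bf A2}.
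\begin{quote}
$(*)$ There are nonempty open subsets of $\mathcal M$, on which $s$ is positive and arbitrarily small, whose solutions stay in the neighborhood required by the theorem above and satisfy $\int_0^\infty s^p\,d\tau=\infty$.
\end{quote}

If $j$ is odd, we may assume $\nu>0$ by replacing $\theta$ with $-\theta$ in \eqref{red}. The following three cases are exhaustive.

\medskip\noindent\emph{Case 1: $F_0(\theta_0)<0$ for arbitrarily small $\theta_0>0$.}
Here $\nu>0$, by \eqref{signF} if $j=2$. Fix such a small $\theta_0$. Choose $\delta>0$ so small that, for $0\le s\le\delta$, we have $F(s,\theta_0)<0$, and also $G(s,-\theta_0)<0$ if $j$ is odd, or $F(s,-\theta_0)>0$ if $j=2$.

Start with $\theta$ near $\theta_0/2$ and $s>0$ very small. Then $G>0$ along the solution, so $s$ increases. By the choice of $\delta$, the solution cannot reach $\theta=\pm\theta_0$ while $s\le\delta$. By {\bf A1}, it never reaches $s=\delta$. Since $s(\tau)\ge s(0)$, statement $(*)$ holds, a contradiction.

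\medskip\noindent\emph{Case 2: $F_0\ge0$ for all small $\theta>0$, and $j\gamma<1$.}
Note that $\gamma\ge0$. Choose $\gamma<\kappa'<\kappa<1/j$, and then a small $\theta_0>0$ such that $0\le F_0(\theta)\le\kappa'\theta$ on $[0,2\theta_0]$. Put $s=r\sign\nu$ with $r>0$. Follow the solution of \eqref{leaf} from $(r,\theta)=(r_0,\theta_0)$ towards $r=0$, where $r_0$ is very small.

We claim that $r^\kappa<\theta<2\theta_0$ along this curve. While these bounds hold, $d\theta/dr\ge-C$, so $\theta\le\theta_0+Cr_0<2\theta_0$. At a point with $\theta=r^\kappa$ we would have
\[
r\frac{d}{dr}(\theta-r^\kappa)\le(\kappa'-\kappa)r^\kappa+Cr<0 ,
\]
so $\theta-r^\kappa$ cannot fall to zero as $r$ decreases. This proves the claim.

Since $j\kappa<1$, the term $\nu\theta^j$ dominates $G$ along the curve, and $G$ has the sign of $\nu$. In the original time, $\dot s=s^{p+1}G/p$ with $p+1$ even, so $\dot r>0$. The curve is thus an orbit that leads from points arbitrarily near the origin to $|x|=r_0^p$. This contradicts {\bf A1}.

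\medskip\noindent\emph{Case 3: $j\gamma\ge1$.}
Here $p=1$, $j\le2$ and $\gamma\ge1/2$. Moreover $G_0(\theta)<0$ for small $\theta<0$, by \eqref{signF} if $j=2$. Fix small $\theta_0,\delta>0$ such that $\pm F(s,\pm\theta_0)>0$ for $0\le s\le\delta$.

Start with $\theta$ near $-\theta_0/2$ and $s>0$ very small. Then $G<0$, so $s$ decreases and the solution stays in $\{|\theta|<\theta_0\}$. If $s$ does not tend to zero, then $\int s\,d\tau=\infty$.

Suppose that $s\to0$. For small $\theta_0$, equation \eqref{leaf} gives $s\,d|\theta|/ds\ge|\theta|/4-Cs$, whence $\theta=O(s^{1/4})$. We can then write \eqref{leaf} as
\[
s\,\frac{d\theta}{ds}=\big(\gamma+O(s^{1/4})\big)\theta+O(s),
\]
and variation of constants gives
\[
|\theta|\le Cs^\gamma\Big(1+\int_s^1r^{-\gamma}\,dr\Big).
\]
So $\theta=O(s^\gamma)$ if $\gamma<1$, and $\theta=O(s\log(1/s))$ if $\gamma\ge1$. Since $j\gamma\ge1$, in both cases $|G|\le Cs\log(1/s)$. Therefore
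\[
\int_0^\infty s\,d\tau=\int_0^{s(0)}\frac{ds}{|G|}\ge\frac1C\int_0^{s(0)}\frac{ds}{s\log(1/s)}=\infty .
\]
Statement $(*)$ holds again, and this contradiction completes the proof. \hfill$\square$

\end{document}
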